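# Strong Learning of Probabilistic Tree Adjoining Grammars via Sentential Forms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this note we give a short proof that certain probabilistic tree grammars can be recovered, in both structure and parameters, from a sample of their derived trees. The theorem is due to Clark (2021a). It concerns a formalism with the same string languages as Tree Adjoining Grammars, and it carries over to trees a result of Clark and Fijalkow (2020) (henceforth CF) on context-free grammars. Clark expresses the parameters through pointwise mutual information and a Rényi divergence. He refers to CF both for the proof of this identity and for the convergence of the divergence estimator.

Our proof uses neither quantity, and works instead with sentential forms. The parameter of a production is the least factor by which applying it multiplies the weight of a sentential form. Anchors turn sentential forms into observable trees, so up to scaling this factor is the least ratio of two tree probabilities. One application of Chebyshev's inequality then controls all the empirical ratios at once.

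The proof is self-contained, apart from that inequality and the weak law of large numbers. We state the result in the body of the note and prove it in the appendix.

## 2 Definitions

All symbols have rank 0 or 2. There is a finite set $\Sigma$ of terminals and a finite set $V$ of nonterminals, which includes a start symbol $S$ of rank 0. Trees may contain symbols of both kinds, and we call them *terminal* if they contain no nonterminal.

For $k\in\{0,2\}$, a *$k$-stub* is a tree with exactly $k$ leaves labeled by an extra symbol $x$. We identify a symbol $f$ of rank 2 with the stub $f(x,x)$. To substitute a $k$-stub for a node of rank $k$, we attach the children of the node to the $x$'s from left to right. For example, substituting $m(a,c(x,x))$ for $B$ in $B(d,d)$ gives $m(a,c(d,d))$. An *environment* $e$ is a tree with one gap node, and $e\odot t$ is the result of substituting a stub $t$ of matching rank for the gap.

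A *candidate production* $A\to\alpha$ has no $S$ on its right hand side, and is of one of two kinds:

- *lexical*: $A\to a$, where $a\in\Sigma$ has the rank of $A$;
- *branching*: $A\to B(C,D)$, where $B,C,D\in V$, the rank of $B$ is 2, and the ranks of $C$ and $D$ add up to that of $A$.

A grammar $G=(V,\Sigma,P,S)$ has a set $P$ of candidates as its productions. These are Clark's footed simple context-free tree grammars (FCFTGs). We discard terminals that occur in no production. Each $\pi\in P$ has a parameter $\theta(\pi)>0$, and we put $\theta(\pi)=0$ for all other candidates.

We allow derivations to be unfinished. A *derivation from $A$* is either an *open leaf* $A$, whose yield is $A$, or a tree $\pi(\tau_1,\dots,\tau_j)$. In the second case $\pi=A\to\alpha$ is in $P$, and the $\tau_i$ are derivations from the $j\in\{0,3\}$ nonterminal occurrences in $\alpha$. The yield is then $\alpha$ with the yields of the $\tau_i$ substituted for those occurrences. The weight of a derivation is the product of the parameters at its nodes, with open leaves contributing 1.

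Substitution is associative and neither copies nor deletes nodes. Hence the leaves of a derivation, open or lexical, correspond one to one with the nodes of its yield other than $x$. Moreover, *grafting* a derivation $\tau$ onto an open leaf substitutes the yield of $\tau$ for the corresponding node.

Let $Z(u)$ be the total weight of the derivations from $S$ with yield $u$. This is a finite sum, since $u$ fixes the number of leaves. The trees with $Z(u)>0$ are the *sentential forms*, and the terminal ones make up the language $\mathcal L(G)$. For terminal $r$ we write $\mathbb P(r)=Z(r)$, and the grammar is *probabilistic* if these values sum to 1.

A normalisation is needed if the parameters are to be identifiable. Like Clark, we use the *bottom-up* one: for each $A$,
$$\sum_{e\text{ terminal}}Z(e\odot A)=1. \tag{1}$$

## 3 Structural conditions

The three conditions are those of Clark (2021a, Definitions 6.1–6.3).

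**Definition 3.1.** *$G$ is anchored if each nonterminal $A$ has an anchor, that is, a terminal $a$ such that $A\to a$ is the only production containing $a$. An anchoring $\phi$ chooses one anchor for each nonterminal.*

**Definition 3.2.** *$G$ is strictly upward monotonic (SUM) if adding any candidate outside $P$ enlarges $\mathcal L(G)$.*

A production that adds a string yield also adds a tree, so this covers the version of SUM phrased with strings.

**Definition 3.3.** *$G$ is locally unambiguous (LUA) if for each $\pi=A\to\alpha$ in $P$ there are a terminal environment $e$ and a terminal stub $s$, with $e\odot s\in\mathcal L(G)$, such that:*

- *every derivation of $e\odot s$ from $S$ arises by grafting a derivation of $s$ from $A$ onto a derivation of $e\odot A$;*
- *every derivation of $s$ from $A$ has root $\pi$.*

The last two conditions give the formula on which the proof rests. For every candidate, whether or not it belongs to the grammar,
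$$\theta(A\to\alpha)=\min_{e\,:\,Z(e\odot A)>0}\ \frac{Z(e\odot\alpha)}{Z(e\odot A)}. \tag{2}$$
Here $e$ may contain nonterminals. The first condition makes the right hand side observable, and we obtain the following.

**Theorem 3.4** (Clark, 2021a). *There is a learner, running in time polynomial in the size of its input, with the following property. Let $(G,\theta)$ be a probabilistic FCFTG in bottom-up form that is anchored, SUM and LUA, and let $\epsilon,\delta>0$. For all sufficiently large $n$, given $n$ independent trees drawn from $\mathbb P$, the learner outputs with probability at least $1-\delta$ a grammar that equals $G$ up to a renaming of nonterminals and has every parameter within $\epsilon$ of its true value.*

## 4 Discussion

The argument as Clark sets it out first normalises the environments of each stub into a distribution. It then needs a divergence identity for productions in the grammar, a second lemma for productions outside it, and consistent estimators of expectations, mutual information and divergences. Clark (2021b,c) extends the approach of CF to further classes of grammars.

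The present proof saves work in three places.

- The normalising constant of a right hand side cancels between the mutual information and the divergence, so we never introduce it.
- Formula (2) treats present and absent productions together, and involves no anchors and no normalisation. Since its environments may contain nonterminals, we can stop a derivation at its first bad step, and repeated uses of an absent production need no attention.
- Sampling error is measured additively and on whole trees. Their variances sum to at most $1/n$, so a single union bound covers infinitely many environments.

Much is inherited. The three conditions and their roles, the selection of anchors by minimal distribution, and the use of an extreme ratio over frequent environments all come from CF and Clark. CF in turn take anchoring from Stratos et al. (2016). Our use of SUM is a relative of the soundness inductions of distributional learning (Clark and Eyraud, 2007; Kasprzik and Yoshinaka, 2011). Estimating a least ratio from a uniform deviation bound is familiar in mixture proportion estimation (Blanchard et al., 2010), where attainment of the infimum is known to give a rate (Scott, 2015). The variance bound is folklore.

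Our learner is essentially Clark's with a higher frequency threshold. Sections A–C contain the whole proof of Theorem 3.4. Section D adds two supplements: the theorem also holds for Clark's own threshold, and it holds for top-down parameters even when the expected size of a tree is infinite. As in the original, the sample size required depends on the target grammar.

## Appendix

Throughout, $(G,\theta)$ is probabilistic, anchored, SUM and LUA. The normalisation (1) is not used until the end of Section C.

## A Sentential forms and anchors

**Lemma A.1.** *Formula (2) holds for every candidate $\pi=A\to\alpha$.*

*Proof.* Suppose that $\pi\in P$, and fix $e$. Applying $\pi$ at the gap extends each derivation of $e\odot A$ to one of $e\odot\alpha$, and multiplies its weight by $\theta(\pi)$. This map is injective: to undo it, contract the smallest subtree containing the leaves that correspond to $\alpha$. Therefore
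$$Z(e\odot\alpha)\ge\theta(\pi)\,Z(e\odot A). \tag{3}$$
This holds trivially for $\pi\notin P$ too. It remains to find an $e$ with $Z(e\odot A)>0$ that gives equality.

*Case $\pi\notin P$.* By SUM, the productions $P\cup\{\pi\}$ derive a terminal tree $r$ with $Z(r)=0$. Grow that derivation from $S$, one production at a time. Since $Z(S)=1$, some step takes a yield with $Z>0$ to a yield with $Z=0$. By (3), this step cannot use a production of $P$. So it takes some $e\odot A$ to $e\odot\alpha$, and this $e$ gives equality.

*Case $\pi\in P$.* Take $e$ and $s$ from LUA, so that $Z(e\odot A)>0$. We show that the extension map is onto. If $\pi$ is lexical, then $s=\alpha$ and this is what LUA says.

Otherwise fix a derivation $\pi(\tau_1,\tau_2,\tau_3)$ of $s$, and let $\sigma$ be any derivation of $e\odot\alpha$ from $S$. Grafting the $\tau_i$ onto its three open leaves gives a derivation of $e\odot s$. By LUA, this has a node $v$ labeled $\pi$ whose leaves correspond to $s$, and so are exactly the leaves of the three grafts. Since $v$ lies above all three grafts, it is a node of $\sigma$, and there its only leaves are the three open ones. As $v$ has three children, they are these leaves. Thus $\sigma$ extends a derivation of $e\odot A$. ∎

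We now pass to observable quantities. For a terminal $a$ and a terminal stub $t$ of the same rank, put
$$\mu(a,t)=\inf\left\{\frac{\mathbb P(e\odot t)}{\mathbb P(e\odot a)}\ :\ e\text{ terminal},\ \mathbb P(e\odot a)>0\right\}.$$
The set is nonempty, by LUA applied to a production containing $a$.

Given an anchoring $\phi$, let $\phi(u)$ be $u$ with each nonterminal replaced by its anchor. Let $\kappa(u)>0$ be the product of $\theta(B\to\phi(B))$ over all occurrences of nonterminals $B$ in $u$.

**Lemma A.2.** *For every anchoring $\phi$ and every candidate $A\to\alpha$,*
$$\mu(\phi(A),\phi(\alpha))=\theta(A\to\alpha)\,\frac{\kappa(\alpha)}{\kappa(A)}, \tag{4}$$
*and the infimum is attained.*

*Proof.* Close each open leaf $B$ in a derivation of a tree $u$ with the production $B\to\phi(B)$. This is a bijection onto the derivations of $\phi(u)$, because no other production contains $\phi(B)$. Hence $\mathbb P(\phi(u))=\kappa(u)Z(u)$. Substitute this in the numerator and denominator of (2). The factors $\kappa(e)$ cancel, and $\phi(e)$ ranges over all terminal environments. ∎

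The same quantity identifies the anchors. Write $H(a)=\{A: A\to a\in P\}$.

**Lemma A.3.** *Let $a,b$ be terminals of equal rank. If $H(a)\subseteq H(b)$, then $\mu(a,b)>0$. Otherwise $\mu(a,b)=0$ and the infimum is attained.*

*Proof.* Sorting derivations by the leaf at the gap gives
$$\mathbb P(e\odot a)=\sum_{A\in H(a)}\theta(A\to a)\,Z(e\odot A), \tag{5}$$
and likewise for $b$. So $\mu(a,b)\ge\min_{A\in H(a)}\theta(A\to b)/\theta(A\to a)$, which is positive if $H(a)\subseteq H(b)$.

If $A\in H(a)\setminus H(b)$, then Lemma A.2 for $A\to b$ gives an $e$ with $\mathbb P(e\odot\phi(A))>0=\mathbb P(e\odot b)$. Then $Z(e\odot A)>0$, and so $\mathbb P(e\odot a)>0$ by (5). ∎

## B Estimators

Let $\hat{\mathbb P}(r)$ be the relative frequency of the tree $r$ in a sample of size $n$, and define
$$\hat\mu(a,t)=\min\left\{\frac{\hat{\mathbb P}(e\odot t)}{\hat{\mathbb P}(e\odot a)}\ :\ \hat{\mathbb P}(e\odot a)>n^{-1/4}\right\}.$$

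Call a sample *typical* if it lies in $\mathcal L(G)$ and $|\hat{\mathbb P}(r)-\mathbb P(r)|\le n^{-1/3}$ for every $r$. The variance of $\hat{\mathbb P}(r)$ is at most $\mathbb P(r)/n$. By Chebyshev's inequality, a sample therefore fails to be typical with probability at most
$$\sum_r\frac{\mathbb P(r)/n}{n^{-2/3}}=n^{-1/3}. \tag{6}$$

**Lemma B.1.** *Fix $a$ and $t$, and write $\mu=\mu(a,t)$ and $\hat\mu=\hat\mu(a,t)$. For all large $n$, uniformly over typical samples:*

1. *$\hat\mu$ is defined, and $\hat\mu\ge\mu-(1+\mu)n^{-1/12}$;*
2. *if the infimum is attained, then $\hat\mu=\mu\,(1+O(n^{-1/12}))$, and in particular $\hat\mu=0$ when $\mu=0$.*

*Proof.* Any fixed $e$ with $\mathbb P(e\odot a)>0$ passes the threshold for large $n$, so $\hat\mu$ is defined. Every terminal $e$ satisfies
$$\hat{\mathbb P}(e\odot t)\ \ge\ \mu\,\mathbb P(e\odot a)-n^{-1/3}\ \ge\ \mu\,\hat{\mathbb P}(e\odot a)-(1+\mu)n^{-1/3}.$$
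Dividing by $\hat{\mathbb P}(e\odot a)>n^{-1/4}$ proves the first claim.

For the second, fix an $e$ attaining the infimum. For large $n$ its empirical ratio is an upper bound on $\hat\mu$. This ratio is $\mu+O(n^{-1/3})$, and it is exactly 0 if $\mu=0$, since then $e\odot t\notin\mathcal L(G)$. ∎

## C Algorithm

Let $\hat{\mathbb E}(a)$ be the mean number of occurrences of $a$ per sample tree. The learner performs the following steps, and returns an arbitrary grammar if any of them is not well defined.

> 1. For observed terminals of equal rank, write $a\preceq b$ if $\hat\mu(a,b)>0$. Retain each $a$ such that $b\preceq a$ implies $a\preceq b$ for all $b$. Group the retained terminals into classes under mutual $\preceq$.
> 2. For each class create a nonterminal $A$ of the same rank, and let $\phi(A)$ be any member of the class. The start symbol is the $A$ for which $\phi(A)$ occurs in the sample as a one-node tree.
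> 3. Keep each candidate $A\to\alpha$ with $\hat\mu(\phi(A),\phi(\alpha))>0$.
> 4. Give it the parameter $\hat\mu(\phi(A),\phi(\alpha))\,\hat\kappa(A)/\hat\kappa(\alpha)$. Here $\hat\kappa(B)=\hat{\mathbb E}(\phi(B))$, and $\hat\kappa(\alpha)$ is the product over the nonterminal occurrences in $\alpha$.

The learner computes $O(|\Sigma|^4)$ values of $\hat\mu$. Each is a minimum over environments obtained by making one node of a sample tree into a gap. The running time is therefore polynomial.

*Proof of Theorem 3.4.* Only finitely many pairs $(a,t)$ can be examined. Take $n$ so large that Lemma B.1 applies to all of them, and that a typical sample exhibits every terminal and contains every one-node tree of $\mathcal L(G)$. By (6), the sample is typical with probability tending to 1. Suppose that it is.

For large $n$, Lemmas A.3 and B.1 show that $a\preceq b$ if and only if $H(a)\subseteq H(b)$. The sets $H(a)$ are nonempty, and by anchoring they include every singleton $\{A\}$. Step 1 therefore retains exactly the anchors, in one class for each nonterminal. We may thus identify the new nonterminals with $V$, and $\phi$ is an anchoring.

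The one-node tree $\phi(A)$ is in $\mathcal L(G)$ exactly when $A=S$, so step 2 finds the start symbol. By Lemmas A.2 and B.1, step 3 keeps exactly the productions of $P$.

Finally, by (5) and (1), the expected number of occurrences of an anchor $a$ of $A$ is
$$\sum_{e\text{ terminal}}\mathbb P(e\odot a)=\theta(A\to a)\sum_{e\text{ terminal}} Z(e\odot A)=\theta(A\to a).$$
The weak law of large numbers now gives $\hat\kappa(A)\to\kappa(A)$ in probability, for each of the finitely many anchorings. By (4) and Lemma B.1, every parameter assigned in step 4 converges in probability to its true value. ∎

## D Two variants

### D.1 The original threshold

Clark's Algorithm A uses the environments seen more than $\sqrt n$ times, which amounts to the threshold $n^{-1/2}$ in $\hat\mu$. With this threshold, his divergence estimate satisfies
$$\exp(-\hat\rho(a\to t))=\hat\mu(a,t)\,\hat{\mathbb E}(a)/\hat{\mathbb E}(t),$$
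where $\hat{\mathbb E}(t)$ is the mean count of $t$, and we read $\hat\rho=\infty$ when $\hat\mu=0$. His tests for finite divergence are thus our tests $\hat\mu>0$. The parameters described in the text of his Section 7 are
$$\hat{\mathbb E}(b)\exp(-\hat\rho(a\to b))\qquad\text{and}\qquad\frac{\hat{\mathbb E}(b(c,d))}{\hat{\mathbb E}(b)\hat{\mathbb E}(c)\hat{\mathbb E}(d)}\exp(-\hat\rho(a\to b(c,d))),$$
and after cancellation these are the parameters of step 4. His pseudocode also tries productions with $S$ on the right. These receive parameter 0, since an anchor of $S$ occurs only as a whole tree.

Lowering the threshold can only decrease $\hat\mu$, so the upper bounds and exact zeros of Lemma B.1 persist. The proof of Theorem 3.4 did not use the rate. It therefore applies to Algorithm A once we show that $\hat\mu\ge\mu-o(1)$ in probability.

Fix $0<\eta<1$. By Chebyshev's inequality, the probability that some $r$ has $|\hat{\mathbb P}(r)-\mathbb P(r)|>\eta(\mathbb P(r)+n^{-1/2})$ is at most
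$$\sum_r\frac{\mathbb P(r)}{\eta^2\,(1+\sqrt n\,\mathbb P(r))^2},$$
which tends to 0 by dominated convergence. If there is no such $r$, then whenever $f=\hat{\mathbb P}(e\odot a)>n^{-1/2}$ we have
$$f\le(1+\eta)\mathbb P(e\odot a)+\eta f,\qquad \hat{\mathbb P}(e\odot t)\ge(1-\eta)\mu\,\mathbb P(e\odot a)-\eta f.$$
Hence $\hat\mu\ge\mu(1-\eta)^2/(1+\eta)-\eta$. Since $\eta$ was arbitrary, the claim follows.

### D.2 Top-down parameters

Return to the threshold $n^{-1/4}$. In place of (1), suppose that for each $A$ the *complete* derivations from $A$, those without open leaves, have total weight 1. Only the estimate $\hat\kappa$ needs to change.

Give each retained production $A\to\alpha$ the weight $\hat\mu(\phi(A),\phi(\alpha))$. Let $J(A)$ be the resulting total weight of the complete derivations from $A$ with at most $m=\lceil\log n\rceil$ nodes, and set $\hat\kappa(A)=1/J(A)$. Recursion on the number of nodes computes $J$ in polynomial time.

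With the exact values (4) in place of $\hat\mu$, the factors $\kappa$ telescope, and a complete derivation from $A$ receives its true weight divided by $\kappa(A)$. On typical samples, using $\hat\mu$ changes the weight of a derivation with at most $m$ nodes by a factor $1+O(mn^{-1/12})$, which tends to 1. The true weights of these derivations have a sum tending to 1, so $J(A)\to1/\kappa(A)$. Thus $\hat\kappa(A)\to\kappa(A)$, and Theorem 3.4 holds for top-down parameters with no assumption on the expected size of a tree.
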